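# Learning Unanimously Acceptable Lotteries by Halving Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choo, Goldberg, and Teh study how many accept/reject queries are needed to find a lottery over $m$ alternatives that all $n$ agents accept, or to determine that there is none. Their main theorem gives an always-correct algorithm that makes $O(nm\log n+\min\{n,m^3\log n\}\cdot m\log(1/\varepsilon))$ queries in expectation, where $\varepsilon$ is the precision of the agents' parameters. We give a simpler proof, which also replaces $m^3$ by $m^2$. Each agent receives one random counter, which is halved whenever the agent rejects a proposal. The agent's constraint is learned when the counter reaches zero. The pigeonhole principle bounds the number of proposals, and a two-to-one map bounds the expected number of learned agents. The only outside result used is Helly's theorem.

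## 1 Introduction

Suppose that an AI system can be released only with the approval of every member of a review panel. The operator may randomize among several configurations, and each reviewer approves a mixture if its expected score reaches a private threshold. Reviewers answer only yes or no. Choo, Goldberg, and Teh (2026) introduced this model and asked how many answers it takes to find a mixture that everyone approves, or to rule one out.

Showing a proposal to one reviewer costs a single query, whereas learning that reviewer's entire constraint takes up to $m-1$ binary searches. A good algorithm should therefore make few proposals and learn few constraints. The main theorem of Choo et al. (their Theorem 3.4) achieves both through the reweighting method of Clarkson (1995). Its proof combines a sampling lemma for multisets, a potential function of the weights, a conditional drift estimate, and a stopping-time argument.

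We show that this machinery can be avoided by making all random choices at the start and never discarding a learned constraint. The number of proposals is then bounded on every run, and the only probabilistic step is a count over a finite set.

### 1.1 Our Results

**A simpler randomized algorithm.** We give an always-correct algorithm that makes at most $m\lceil\log n\rceil+1$ proposals and learns $O(\min\{n,m^2\log n\})$ agents in expectation (Theorem 3.3). This implies Theorem 3.4 of Choo et al. for the full range of parameters. Feasible and infeasible instances are handled by the same argument. Appendix A contains the complete proof, including the elicitation of a single agent.

**Learning-augmented elicitation.** Changing the ranges of the counters lets the algorithm use a predicted ordering of the agents. The same proof then gives Theorem 5.2 of Choo et al., with $m^2$ in place of $m^3$ and without its $\log\log n$ term (Theorem 4.1). We do not revisit their lower bounds or their other results on predictions.

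### 1.2 Related Work

**Lotteries and membership queries.** The model, the lexicographic selection rule, and the method of learning one agent along edges of the simplex come from Choo et al. (2026). Lemma 3.1 is their single-agent result, with a condensed proof. Teh and Goldberg (2026a,b) consider other objectives in this model, namely minimizing the number and the magnitude of violations. We keep the original objective of unanimity.

**Reweighting in low-dimensional linear programming.** We take two ideas from Clarkson (1995): a failed proposal must violate a member of a fixed small witness set, and a violation should double a constraint's chance of being selected. Related methods appear in Assadi (2023) and Objois and Vladu (2025).

The most streamlined analysis of reweighting that we know is that of Brise and Gärtner (2011) for their "Swiss algorithm". It applies a sampling lemma to a multiset in each round, bounds the expected total weight from above and the weight of the witnesses from below, and sums the resulting tail bound. In dimension $d$, it uses $O(d\log n)$ fresh samples of size $O(d^2)$ in expectation. Our proof needs no resampling, no bound on the violators of an individual round, and no comparison of growth rates.

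**Arguments with a single random draw.** Our counting step descends from the sampling lemma of Gärtner and Welzl (2001), which matches violated constraints with constraints whose removal changes the optimum. The closest precedent is their analysis of the "German algorithm" (see Brise and Gärtner, 2011, Section 3.1). That algorithm samples once and then keeps every violator. Its analysis charges the kept constraints to the bases of all rounds through an auxiliary LP-type problem, and gives a bound of $O(d\sqrt n)$.

We instead keep a constraint only after a random number of violations, and we compare two runs directly. The device of testing a growing weight against a random threshold drawn once is familiar from online rounding (see Buchbinder and Naor, 2009). We are not aware of an earlier appearance of Algorithm 1 or its analysis.

## 2 Model and Preliminaries

Let $N=\{1,\dots,n\}$ be the set of *agents* and $S=\{s_1,\dots,s_m\}$ the set of *alternatives*. As in the proof of Choo et al., we take $n,m\ge2$. A *lottery* is a point of
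$$\Delta(S)=\Big\{\mathbf x\in\mathbb R_{\ge0}^m:\sum_{j}x_j=1\Big\},$$
whose vertices are $\mathbf e_1,\dots,\mathbf e_m$. Agent $i$ has unknown utilities $u_i(s_j)$ and an unknown threshold $\tau_i$. It *accepts* the lotteries in
$$\mathcal A_i=\Big\{\mathbf x\in\Delta(S):\sum_j x_j\,u_i(s_j)\ge\tau_i\Big\}$$
and *rejects* the others. Logarithms are to base 2.

**Query model.** A query names an agent $i$ and a lottery $\mathbf x$, and reveals whether $\mathbf x\in\mathcal A_i$. To *learn* agent $i$ is to determine $\mathcal A_i$. Only queries are counted, and a randomized algorithm must be correct on every run.

> **Problem (Unanimous Acceptability via Queries).** Return a lottery in $\bigcap_{i\in N}\mathcal A_i$, or return $\mathrm{Null}$ if this set is empty.

**Finite precision.** The algorithm knows a number $\varepsilon$ such that $Q=1/\varepsilon\ge2$ is an integer. Every utility lies in $\{0,\varepsilon,\dots,1\}$ and every threshold in $\{\varepsilon,2\varepsilon,\dots,1\}$.

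**Selection and witnesses.** Order lotteries lexicographically by $\preceq$, and place $\mathrm{Null}$ below all of them. For $C\subseteq N$, let $\mathrm{Select}(C)$ be the largest lottery that every agent in $C$ accepts, or $\mathrm{Null}$ if they accept no common lottery. By compactness this is well defined, and it can be computed without further queries once the agents in $C$ are learned. Adding agents can only lower it:
$$B\subseteq C\quad\Longrightarrow\quad\mathrm{Select}(C)\preceq\mathrm{Select}(B).\tag{1}$$
A *witness set* for $C$ is a set $B\subseteq C$ with $|B|\le m$ and $\mathrm{Select}(B)=\mathrm{Select}(C)$.

**Helly's theorem** (Helly, 1923). If finitely many convex subsets of a $d$-dimensional real affine space have empty intersection, then some $d+1$ or fewer of them have empty intersection. The sets need not be closed.

## 3 An Algorithm for Learning Unanimously Acceptable Lotteries

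We need two known facts, both proved in Appendix A. The first gives the cost of learning one agent.

**Lemma 3.1.** *Any agent can be learned deterministically with $O(m\log(1/\varepsilon))$ queries.*

The second is a standard consequence of Helly's theorem (see, e.g., Amenta, 1994).

**Lemma 3.2.** *Every $C\subseteq N$ has a witness set.*

It remains to decide which agents to learn. Algorithm 1 does so with one counter per agent.

> **Algorithm 1 (Halving counters).**
>
> Give each agent an independent, uniformly random counter in $\{0,1,\dots,n-1\}$. Then repeat the following *round*.
>
> 1. Let $C$ be the set of agents whose counter is $0$. Learn those that have not yet been learned.
> 2. Compute the *candidate* $\mathbf x=\mathrm{Select}(C)$. If it is $\mathrm{Null}$, return $\mathrm{Null}$.
> 3. Query every agent on $\mathbf x$. If all accept, return $\mathbf x$.
> 4. Halve the counter of every agent that rejected $\mathbf x$, rounding down.

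**Theorem 3.3.** *Let $T=m\lceil\log n\rceil+1$. On every run, Algorithm 1 stops within $T$ rounds and returns a correct answer. It learns at most $\min\{n,\,1+2mT\}$ agents in expectation, and its expected number of queries is*
$$O\big(nm\log n+\min\{n,\,m^2\log n\}\cdot m\log(1/\varepsilon)\big).$$

*Proof idea (full proof in Appendix A.3).* Every failed proposal is rejected by a member of a fixed witness set for $N$, and no agent can reject more than $\lceil\log n\rceil$ times. This bounds the number of rounds.

Call an agent pivotal if, in some round, removing it from $C$ would change the candidate. A run has at most $mT$ pivotal agents. If an agent starts with a positive counter and is learned, then it would have been pivotal had its counter started at half the value. Since halving is at most two-to-one, the expected number of such agents is at most $2mT$.

## 4 Learning-Augmented Algorithms

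Suppose that we are also given a permutation $\hat\sigma$ of the agents, intended to list the constraining ones first. Following Choo et al., we measure its quality by $E(\hat\sigma)$, the least $k\ge1$ such that the first $k$ agents contain a witness set for $N$.

Algorithm 1$[\hat\sigma]$ draws the counter of the agent in position $k$ uniformly from $\{0,\dots,k^2-1\}$ and is otherwise unchanged. It does not need to know $E(\hat\sigma)$.

**Theorem 4.1.** *Let $\lambda=1+\log E(\hat\sigma)$. Algorithm 1$[\hat\sigma]$ is always correct, and its expected number of queries is*
$$O\big(nm\lambda+\min\{n,\,m^2\lambda\}\cdot m\log(1/\varepsilon)\big).$$

The proof is in Appendix B. Since $E(\hat\sigma)\le n$, the asymptotic query bound of Theorem 3.3 holds however poor the prediction is.

## 5 Conclusion and Future Work

One random counter per agent suffices to prove the randomized upper bound of Choo et al., and it improves the bound on the number of learned agents from $O(m^3\log n)$ to $O(m^2\log n)$. Our count allows $m$ new pivotal agents in every round. We do not know whether this is tight for Algorithm 1, or whether the algorithm in fact learns only $O(m\log n)$ agents in expectation.

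## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.1

Fix agent $i$ and put $v_j=Q\,(u_i(s_j)-\tau_i)$, an integer with $-Q\le v_j<Q$. Then $\mathcal A_i=\{\mathbf x\in\Delta(S):\langle\mathbf v,\mathbf x\rangle\ge0\}$. Querying the $m$ vertices reveals $P=\{j:v_j\ge0\}$. If $P$ contains all indices or none, then $\mathcal A_i$ is $\Delta(S)$ or $\varnothing$, respectively.

Otherwise, for $j\in P$, $k\notin P$, and $\rho\ge0$, the lottery $(\mathbf e_j+\rho\,\mathbf e_k)/(1+\rho)$ is accepted exactly when $\rho\le v_j/|v_k|$. This ratio is one of the at most $Q^2$ fractions $p/q$ with integers $0\le p<Q$ and $1\le q\le Q$. Binary search over these fractions finds it with at most $\lceil2\log Q\rceil$ queries.

Fix $r\notin P$ and find $v_j/|v_r|$ for every $j\in P$. If all these ratios vanish, then $\mathcal A_i$ consists of the lotteries supported on $P$. If instead $v_a>0$ for some $a\in P$, also find $v_a/|v_k|$ for every $k\notin P\cup\{r\}$. This determines $\mathbf v/|v_r|$, and hence $\mathcal A_i$. In total we use at most $m+(m-1)\lceil2\log Q\rceil$ queries. ∎

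### A.2 Proof of Lemma 3.2

Let $D=\{\mathbf y\in\Delta(S):\mathbf y\succ\mathrm{Select}(C)\}$. This set is convex: it is $\Delta(S)$ if $\mathrm{Select}(C)=\mathrm{Null}$, and otherwise convexity holds because the lexicographically positive vectors form a convex set.

The set $D$ and the sets $\mathcal A_i$, $i\in C$, have no common point. They lie in an affine space of dimension $m-1$, so by Helly's theorem some $m$ or fewer of them have no common point. Let $B$ be the set of agents in this subfamily. No lottery in $D$ is accepted by all of $B$, so $\mathrm{Select}(B)\preceq\mathrm{Select}(C)$. Equality follows from (1). ∎

### A.3 Proof of Theorem 3.3

**Correctness.** A lottery is returned only after every agent has accepted it. $\mathrm{Null}$ is returned only when the agents in $C$ accept no common lottery.

**Number of rounds.** Fix a witness set $B$ for $N$. If every agent in $B$ accepts a candidate lottery $\mathbf x=\mathrm{Select}(C)$, then
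$$\mathrm{Select}(N)\preceq\mathbf x\preceq\mathrm{Select}(B)=\mathrm{Select}(N),$$
so every agent in $N$ accepts $\mathbf x$. Hence, in each round that does not end the run, some member of $B$ rejects the candidate.

After at most $\lceil\log n\rceil$ rejections, an agent's counter is zero. The agent then stays in $C$ and rejects no further candidate. There are therefore at most $|B|\lceil\log n\rceil+1\le T$ rounds.

**Number of learned agents.** The vector $\mathbf c$ of initial counters determines the run. Call agent $i$ *pivotal* in a run if $\mathrm{Select}(C\setminus\{i\})\ne\mathrm{Select}(C)$ in some round. In that round, $i$ belongs to every witness set for $C$, since a witness set inside $C\setminus\{i\}$ would force equality by (1). By Lemma 3.2, each run thus has at most $mT$ pivotal agents.

**Claim.** *Suppose that $c_i>0$ and that the run from $\mathbf c$ learns $i$. Let $\mathbf c'$ be $\mathbf c$ with $c_i$ replaced by $\lfloor c_i/2\rfloor$. Then $i$ is pivotal in the run from $\mathbf c'$.*

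*Proof.* Write $C_t,\mathbf x_t$ and $C'_t,\mathbf x'_t$ for the sets and candidates in round $t$ of the two runs. Let $s$ be the round of the first run in which $i$'s counter drops from $1$ to $0$. In particular, $i$ rejects $\mathbf x_s$.

Suppose that $t\le s$ and that the candidates agree in all rounds before $t$. Then the answers to them also agree, so the second run reaches round $t$. At the start of this round the counters in the two runs coincide, except that $i$'s has been halved once more in the second run. Therefore
$$C'_t=C_t\quad\text{or}\quad C'_t=C_t\cup\{i\}.\tag{2}$$
If $t=s$, then $i$'s counter is already $0$ in the second run. So $\mathbf x'_s$ is either $\mathrm{Null}$ or accepted by $i$, and it differs from $\mathbf x_s$.

There is consequently a first round $t\le s$ with $\mathbf x'_t\ne\mathbf x_t$. In this round $C'_t\ne C_t$, so (2) gives $C'_t\setminus\{i\}=C_t$. Thus
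$$\mathrm{Select}(C'_t\setminus\{i\})=\mathbf x_t\ne\mathbf x'_t=\mathrm{Select}(C'_t),$$
which proves the claim. □

For fixed $i$, the map $\mathbf c\mapsto\mathbf c'$ sends the set of possible initial vectors into itself and is at most two-to-one. All these vectors are equally likely, so the claim gives
$$\Pr[i\text{ is learned}]\le\Pr[c_i=0]+2\Pr[i\text{ is pivotal}].\tag{3}$$
Since $\Pr[c_i=0]=1/n$, summing over $i$ shows that at most $1+2mT$ agents are learned in expectation. The number learned also never exceeds $n$.

**Query complexity.** Step 3 uses at most $nT$ queries in total. By Lemma 3.1, Step 1 uses $O(\min\{n,1+2mT\}\cdot m\log(1/\varepsilon))$ queries in expectation. Substituting $T=m\lceil\log n\rceil+1$ gives the stated bound. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Theorem 4.1

Correctness follows as in Appendix A.3. To count rounds, choose the witness set $B$ among the first $E(\hat\sigma)$ agents. Their counters start below $E(\hat\sigma)^2$, so every run has at most $T'=m\lceil2\log E(\hat\sigma)\rceil+1$ rounds, and hence at most $mT'$ pivotal agents.

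The initial vector is still uniform on a finite set that is closed under halving one coordinate, so the claim and (3) still hold. The expected number of learned agents is therefore at most
$$\sum_{k=1}^n\frac1{k^2}+2mT'\le2+2mT'.$$
Since $T'=O(m\lambda)$, counting queries as in Appendix A.3 completes the proof. ∎
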